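# A Short Proof of the Sample Reuse Bound for Adaptive k-wise Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Reyzin and Tu [12], which states that $O\big(k^2\sqrt{M}\,\tau^{-2}\log(Mk/(\tau\delta))\big)$ samples suffice to answer $M$ adaptive $k$-wise statistical queries with tolerance $\tau$ and failure probability $\delta$. We add Gaussian noise to empirical averages, condition on the event that some answer is wrong, and exchange one sampled $k$-tuple with a fresh one. No transfer theorem, composition theorem, or definition of privacy is needed. The argument has explicit constants and also saves a factor of $k$.

**Keywords:** Statistical query learning · Sample reuse · Adaptive data analysis

## 1 Introduction

In this paper we revisit the number of samples needed to answer $M$ adaptively chosen $k$-wise statistical queries. Such a query asks for the expectation of a function of $k$ independent data points, to within a tolerance $\tau$. The case $k=1$ is the model of Kearns [11], and the general case is due to Feldman and Ghazi [8]. Using fresh data for each query has a cost linear in $M$. The main theorem of Reyzin and Tu [12, Theorem 1] states that some algorithm, reusing one collection of independent $k$-tuples for every query, succeeds with probability $1-\delta$ given

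$$n=O\left(\frac{k^2\sqrt M}{\tau^2}\log\frac{Mk}{\tau\delta}\right)\tag{1}$$

samples.

Bounds of order $\sqrt M$ originate with Dwork et al. [6] and are usually proved in three stages: each noisy answer is differentially private, privacy composes [7], and privacy transfers accuracy from the sample to the population [1]. Reyzin and Tu follow this route. The simplest version we know is that of Jung et al. [10], who prove the transfer theorem by considering the posterior distribution of the sample given the answers. They establish one tail bound comparing answers with posterior means, and another comparing posterior means with population means. To obtain a sample bound, they then import from Bun and Steinke [4] the privacy of composed Gaussian mechanisms and its conversion to approximate differential privacy.

Our proof replaces these stages with an estimate of one expectation. Conditioned on failure, the first wrong answer has expected error greater than $\tau$. If failure has probability at least $\delta$, then a change of variables and Jensen's inequality show that this expectation is less than $\tau$. The simplification comes from bounding the likelihood ratio *inside* the expectation, by $1-e^{-L}\le L$. We never need to show that $L$ is small with high probability, so the intermediate tail bounds and the conversions between them disappear. No cited result is used in the proof.

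The ingredients have precedents. Conditioning on the answers and examining a single sample is the idea of Jung et al. [10], which is the closest earlier work. Shenfeld and Ligett [13] express the bias of an adaptive query as a covariance with a Bayes factor, a relative of our identity (3). Exchanging a sample with a fresh one, and selecting an inaccurate query or its negation, both appear in Bassily et al. [1]. The variable $L$ is known as the privacy loss, and our bound on its linear part is the standard martingale calculation behind composition [4,7].

The contribution is the proof rather than the rate. Blanc [2] obtains the same rate for $k=1$ through mutual information and a direct product theorem, and any such result extends to general $k$ by taking $k$-tuples as data points. With considerably longer arguments, Dagan and Kur [5] improve the logarithmic factors in a range of parameters, and Gribelyuk et al. [9] improve the dependence on $\tau$.

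Section 2 fixes the model and proves an elementary inequality. Section 3 gives the algorithm, the theorem, and its proof.

## 2 Preliminaries

Let $\mathcal D$ be a distribution on a domain $X$ of (labeled) examples. For a function $\phi:X^k\to[0,1]$, write $\mu(\phi)=\mathbb E_{\mathbf x\sim\mathcal D^k}[\phi(\mathbf x)]$. All functions are assumed measurable.

**Definition 1 (Feldman and Ghazi [8]).** *A $k$-wise statistical query is a function $\phi:X^k\to\{0,1\}$. An answer $v$ is valid for tolerance $\tau$ if $|v-\mu(\phi)|\le\tau$.*

An SQ learner for a class $\mathcal C$ asks queries $\phi_1,\dots,\phi_M$, where $\phi_i$ is determined by the earlier answers $v_1,\dots,v_{i-1}$. Whenever all the answers are valid, it outputs a hypothesis of error at most $\varepsilon$. If it stops early, or is undefined after an invalid answer, we pad its queries with the zero function. If it is randomized, we fix its coins, since our bound holds for every choice of them.

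Call a random variable $Y$ *subgaussian* if $\mathbb E[e^{\lambda Y}]\le e^{\lambda^2/2}$ for all real $\lambda$. A standard normal variable satisfies this with equality. We use the textbook maximal inequality (see [3]) in the following conditional form.

**Lemma 1.** *If $Y_1,\dots,Y_N$ are subgaussian and $B$ is an event with $\mathbb P[B]\ge\delta>0$, then*

$$\mathbb E\Big[\max_i|Y_i|\;\Big|\;B\Big]\le\sqrt{2\ln(2N/\delta)}.$$

*Proof.* Let $Y=\max_i|Y_i|$ and $\lambda=\sqrt{2\ln(2N/\delta)}$. By Jensen's inequality,

$$e^{\lambda\mathbb E[Y\mid B]}\le\mathbb E[e^{\lambda Y}\mid B]\le\frac1\delta\sum_{i=1}^N\mathbb E\big[e^{\lambda Y_i}+e^{-\lambda Y_i}\big]\le\frac{2N}{\delta}\,e^{\lambda^2/2}=e^{\lambda^2}.\qquad\square$$

## 3 Reusing Pseudo-Samples for Adaptive Queries

As in [12], we group the data into $m$ disjoint $k$-tuples $\mathbf x_1,\dots,\mathbf x_m$, called *pseudo-samples*. These are independent draws from $\mathcal D^k$. Write $\hat\mu(\phi)=\frac1m\sum_{j=1}^m\phi(\mathbf x_j)$ for the empirical average. Given $\tau,\delta\in(0,1)$, set

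$$a=\sqrt{2\ln(2M/\delta)},\qquad b=\sqrt{2\ln(2/\delta)},\qquad \sigma=\frac{\tau}{2a},\qquad m=\left\lceil\frac{5ab\sqrt M}{\tau^2}\right\rceil.$$

**Theorem 1.** *For every distribution $\mathcal D$ and every learner that asks $M$ adaptive $k$-wise statistical queries of tolerance $\tau$, Algorithm 1 answers all the queries validly with probability at least $1-\delta$, using*

$$n=km=k\left\lceil\frac{10\sqrt M}{\tau^2}\sqrt{\ln\frac{2M}{\delta}\,\ln\frac2\delta}\,\right\rceil$$

*i.i.d. samples. In particular, it turns such an SQ learner for $\mathcal C$ into a PAC learner for $\mathcal C$ with error at most $\varepsilon$ and failure probability at most $\delta$.*

With the usual convention that $\delta\le1/2$ in asymptotic bounds, this gives $n=O\big(k\sqrt M\,\tau^{-2}\log(M/\delta)\big)$, which implies (1). Since the dependence on $k$ is linear, the advantage over fresh sampling does not require the condition $k<\sqrt M$ suggested in [12].

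---

**Algorithm 1.** Pseudo-Sample Reuse with Gaussian Noise

**Inputs.** $n=km$ independent points from $\mathcal D$, and queries $\phi_1,\dots,\phi_M$ arriving one at a time.

**Outputs.** Answers $v=(v_1,\dots,v_M)$.

1. Group the points into pseudo-samples $\mathbf x_1,\dots,\mathbf x_m$.
2. For $i=1,\dots,M$, receive $\phi_i$, draw a fresh $g_i\sim N(0,1)$, and return $v_i=\hat\mu(\phi_i)+\sigma g_i$.

---

Algorithm 1 differs from that of Reyzin and Tu in its parameters and in using Gaussian rather than Laplace noise. Their theorem asserts the existence of a simulation that reuses pseudo-samples, so the choice of noise is free. We make no claim about the Laplace version.

We first bound the bias of a query chosen after seeing the answers, and then deduce the theorem.

### 3.1 Exchanging Two Pseudo-Samples

Let $\gamma=\sqrt M/(m\sigma)$. Our parameters give $\gamma\le 2\tau/(5b)$.

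**Lemma 2.** *Suppose that an event $B$ and a function $\psi:X^k\to[0,1]$ are both determined by the answers $v$, and that $\mathbb P[B]\ge\delta$. Then*

$$\mathbb E[\hat\mu(\psi)-\mu(\psi)\mid B]\le\gamma b+\gamma^2/2.$$

*Proof.* Draw an extra pseudo-sample $\mathbf x_0\sim\mathcal D^k$, independent of everything else. Since the algorithm ignores $\mathbf x_0$ and treats $\mathbf x_1,\dots,\mathbf x_m$ symmetrically,

$$\mathbb E[\hat\mu(\psi)-\mu(\psi)\mid B]=\mathbb E[\psi(\mathbf x_1)-\psi(\mathbf x_0)\mid B].\tag{2}$$

Given the pseudo-samples and the earlier answers, $v_i$ is normal with mean $\hat\mu(\phi_i)$ and variance $\sigma^2$. Hence, with respect to the product of $(\mathcal D^k)^{m+1}$ and Lebesgue measure, $(\mathbf x_0,\dots,\mathbf x_m,v)$ has density

$$p=(2\pi\sigma^2)^{-M/2}\exp\Big(-\frac12\sum_{i=1}^M g_i^2\Big),\qquad\text{where } g_i=\frac{v_i-\hat\mu(\phi_i)}{\sigma}.$$

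Exchange $\mathbf x_0$ and $\mathbf x_1$ while holding $v$ fixed. This preserves the product measure and leaves $B$, $\psi$, and every $\phi_i$ unchanged. It replaces $g_i$ by $g_i+d_i/(m\sigma)$, where $d_i=\phi_i(\mathbf x_1)-\phi_i(\mathbf x_0)\in[-1,1]$. It therefore replaces $p$ by $pe^{-L}$, where

$$L=\sum_{i=1}^M\left(\frac{d_ig_i}{m\sigma}+\frac{d_i^2}{2m^2\sigma^2}\right)\le\gamma|W|+\frac{\gamma^2}{2},\qquad W=\frac1{\sqrt M}\sum_{i=1}^Md_ig_i.$$

Making this change of variables in $\int_B\psi(\mathbf x_0)\,p$ gives $\int_B\psi(\mathbf x_1)\,e^{-L}p$, so

$$\mathbb E[\psi(\mathbf x_1)-\psi(\mathbf x_0)\mid B]=\mathbb E\big[\psi(\mathbf x_1)(1-e^{-L})\mid B\big].\tag{3}$$

Because $1-e^{-L}\le L$ and $0\le\psi\le1$, the right side is at most $\gamma\,\mathbb E\big[|W|\mid B\big]+\gamma^2/2$.

Finally, $W$ is subgaussian. Given the pseudo-samples and $g_1,\dots,g_{i-1}$, the number $d_i$ is fixed and $g_i$ is standard normal, so $e^{\lambda d_ig_i/\sqrt M}$ has conditional mean at most $e^{\lambda^2/(2M)}$. Applying this for $i=M,\dots,1$ gives $\mathbb E[e^{\lambda W}]\le e^{\lambda^2/2}$. Lemma 1 with $N=1$ now gives $\mathbb E\big[|W|\mid B\big]\le b$. $\square$

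### Proof of Theorem 1

Let $B$ be the event that some answer is invalid, and suppose that $\mathbb P[B]\ge\delta$. On $B$, let $v_t$ be the first invalid answer. Put $\psi=\phi_t$ if $v_t$ is too large, and $\psi=1-\phi_t$ if it is too small. Outside $B$, put $\psi=0$. As $\mathcal D$ and the learner are fixed, both $B$ and $\psi$ are determined by $v$. On $B$ we have

$$\tau<|v_t-\mu(\phi_t)|\le\sigma\max_i|g_i|+\hat\mu(\psi)-\mu(\psi).$$

Take expectations conditioned on $B$ and apply Lemmas 1 and 2. Since $b>1>\tau$,

$$\tau<\sigma a+\gamma b+\frac{\gamma^2}{2}\le\frac\tau2+\frac{2\tau}5+\frac{2\tau}{25}<\tau,$$

a contradiction. Thus, with probability greater than $1-\delta$, every answer is valid and the learner outputs a hypothesis of error at most $\varepsilon$. $\square$
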